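# Stochastic Population Update Can Provably Turn Exponential into Polynomial Running Time in Multi-Objective Evolutionary Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-objective evolutionary algorithms (MOEAs) normally choose their next population greedily. Bian, Zhou, Li and Qian proposed a stochastic population update, in which only a random subset of the solutions competes for survival. The super-constant accelerations proved for it so far leave the running time super-polynomial, and for SMS-EMOA they fade as the number of objectives grows. We show that, together with one-point crossover, the same update turns exponential running times into polynomial ones. On OneMinMax and OneJumpZeroJump with any fixed even number $m\ge4$ of objectives, SMS-EMOA with an archive and a constant population size needs $n^{\Omega(n)}$ evaluations under the deterministic update. Under the stochastic update it needs $O(M\log M)$ and $O(n^k+M\log M)$ evaluations, respectively, where $M$ is the size of the Pareto front and $k$ is the constant jump size. These bounds improve the best known ones by polynomial factors, and the first is optimal up to the logarithm. We also give a bi-objective problem that SMS-EMOA and NSGA-II solve in polynomial time with the stochastic update and no archive, while greedy updates need exponential time for every polynomial population size.

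## 1 Introduction

A multi-objective optimization problem has several conflicting objectives, and one looks for its Pareto front, the set of optimal trade-offs. MOEAs such as NSGA-II [16] and SMS-EMOA [15] approach this task by alternating between generating solutions and updating a population. The update usually ranks all parents and offspring and discards the worst.

Bian, Zhou, Li and Qian [1] questioned this practice. Their stochastic population update ranks only a random subset and lets all other solutions survive. They proved accelerations by exponential factors on OneJumpZeroJump and bi-objective RealRoyalRoad, and suggested that the benefit might be more general.

Two limitations have remained [4]. First, the accelerated running times are still super-polynomial. On OneJumpZeroJump the known gain is at most a function of the jump size $k$, so it is constant in the polynomial regime. Second, the gain proved for SMS-EMOA vanishes for many objectives [2]. To our knowledge, the stochastic update has not been shown to change an exponential running time into a polynomial one on any problem.

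In this paper, we show that it does so on standard many-objective benchmarks. We use the subset sizes of [1], together with one-point crossover and, on these benchmarks, an archive, as in [3, 6]. Table 1 summarizes the results. In addition, Theorem 2 shows that for $m\ge12$ the deterministic SMS-EMOA fails on $m$OneMinMax even with population size $n^{m/10-1}$, whereas $2m+1$ suffices under the stochastic update.

**Table 1.** Expected numbers of fitness evaluations. The even number $m\ge4$ of objectives and the parameters $k,\kappa\ge2$ are constants, and $M=\Theta(n^{m/2})$ is the size of the Pareto front. A dash means that we make no claim. The last column gives the best earlier bound known to us for any MOEA.

| Algorithm | Problem | Deterministic | Stochastic | Earlier |
|---|---|---|---|---|
| SMS-EMOA, archive, constant $\mu$ | $m$OneMinMax | $n^{\Omega(n)}$ [Thm 1] | $O(M\log M)$ [Thm 3] | $O(Mn\log n)$ [7] |
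| | $m$OneJumpZeroJump | $n^{\Omega(n)}$ [Thm 1] | $O(n^k+M\log M)$ [Thm 3] | $O(Mn^k)$ [4, 7] |
| | $m$LOTZ | – | $O(M\log M)$ [Thm 3] | $O(Mn\log n)$ [9] |
| NSGA-II, archive, constant $\mu$ | $m$OneMinMax | – | $O(M\log M)$ [Thm 6] | as above |
| | $m$OneJumpZeroJump | – | $O(n^k+M\log M)$ [Thm 6] | as above |
| SMS-EMOA, $\mu=\Theta(n)$ | LongRun$_\kappa$ | $n^{\Omega(n)}$ [Thm 4] | $O(n^{3\kappa-1})$ [Thm 5] | – |
| NSGA-II, $\mu=\Theta(n)$ | LongRun$_\kappa$ | $n^{\Omega(n)}$ [Thm 4] | $O(n^5)$ [Thm 7] | – |

Intuitively, an inferior solution that survives can be varied again. With mutation alone, this joins a few small steps. With crossover, every step can be large, and a few consecutive steps assemble a solution from several parents. The stochastic update pays only a constant factor for keeping each partial assembly. A greedy update discards the partial assemblies, and its population stops moving. Our main technical task is to prove that this happens before the archive is complete.

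The bounds of [1] were sharpened in [2, 3] and extended to NSGA-III in [5]. Aging was proposed as an alternative in [4]. For two objectives, Bian, Ren, Li and Qian [6] showed that an archive allows a constant population size even under the deterministic update: the algorithm finds the two extreme solutions and then fills in the front by crossover. Our many-objective upper bounds combine their scheme with the "lucky way" argument of [1, 14]. Our lower bounds show that, for SMS-EMOA, their scheme breaks down from four objectives on unless the update is changed.

Other limitations of hypervolume selection with small populations were proved in [17]. Crossover in greedy many-objective algorithms with large populations was studied in [8, 11]. Our LongRun problem is modeled on the royal road functions of [10, 12]. In single-objective optimization, exponential-to-polynomial gains from non-elitism are known through a different mechanism [13].

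Section 2 gives the preliminaries. Sections 3 and 4 analyze SMS-EMOA and NSGA-II, respectively, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Multi-objective Optimization

We maximize $f=(f_1,\dots,f_m):\{0,1\}^n\to\mathbb Z_{\ge0}^m$. A solution $x$ *weakly dominates* $y$ if $f_i(x)\ge f_i(y)$ for all $i$. It *dominates* $y$ if, in addition, $f(x)\ne f(y)$. The *Pareto front* consists of the objective vectors of the solutions that no solution dominates.

We write $[a..b]$ for $\{a,\dots,b\}$. Throughout, $m$, $k$, $\kappa$ and the crossover probability $p_c\in(0,1)$ are constants, and $n$ is sufficiently large.

### 2.2 SMS-EMOA and NSGA-II Algorithms

Both algorithms start with a multiset $P$ of $\mu$ independent uniform solutions. Each generation creates $\lambda$ offspring independently, where $\lambda=1$ for SMS-EMOA and $\lambda=\mu$ for NSGA-II. An offspring is created as follows.

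1. Select $x\in P$ uniformly at random.
2. With probability $p_c$, select $y\in P$ and a cut point $t\in[0..n]$ uniformly at random, and continue with $x_1\cdots x_ty_{t+1}\cdots y_n$. Otherwise, continue with a copy of $x$.
3. Flip each bit independently with probability $1/n$.

Let $Q$ be the multiset of parents and offspring. The *deterministic update* sorts $Q$ into fronts $R_1,\dots,R_v$, where each front consists of the non-dominated solutions among those not in earlier fronts. Ties below may be broken arbitrarily.

**NSGA-II** keeps the best $\mu$ solutions, preferring earlier fronts and then larger crowding distance. To compute this distance, a front is sorted by each objective. The first and last solutions receive $\infty$. Every other solution receives the difference between the values of its two neighbors, divided by the range of the objective (or $0$ if the range is $0$). These terms are summed over the objectives.

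**SMS-EMOA** removes an $x\in R_v$ with the smallest contribution $HV(R_v)-HV(R_v\setminus\{x\})$. As in [1, 2, 7], the reference point is $(-1,\dots,-1)$. The hypervolume is therefore
$$HV(X)=\Big|\bigcup_{x\in X}D(x)\Big|,\qquad D(x)=\prod_{i=1}^m[0..f_i(x)].$$

For two objectives, SMS-EMOA always keeps the two boundary vectors [3, 6, 15]. We extend this rule to $m$ objectives as follows. *Order $i$* compares solutions lexicographically by $(f_i,\dots,f_m,f_1,\dots,f_{i-1})$. A member of $R_v$ that is strictly larger than all other members in one of these $m$ orders has contribution $\infty$. We use this rule under both updates.

An *archive* stores the non-dominated solutions generated so far and does not influence the search. The *running time* is the number of fitness evaluations until the archive covers the Pareto front or, if there is no archive, until the population does.

### 2.3 Stochastic Population Update

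The update of [1] draws a uniformly random subset $Q'\subseteq Q$ and keeps all of $Q\setminus Q'$. The rules above are applied to $Q'$ alone.

- For SMS-EMOA, $|Q'|=\lfloor(\mu+1)/2\rfloor$, and one member of $Q'$ is removed.
- For NSGA-II, $|Q'|=\lfloor3\mu/2\rfloor$, and the best $\lfloor\mu/2\rfloor$ members of $Q'$ are kept.

In both cases, each member of $Q$ lies outside $Q'$, and hence survives, with probability at least $1/4$.

### 2.4 Many-objective Benchmarks and the LongRun Problem

Let $m=2d$ with $d\ge2$, and split $x$ into $d$ consecutive blocks of length $\ell=n/d$. The *count* $c_j(x)$ is the number of 1-bits in block $j$, and $c(x)=(c_1(x),\dots,c_d(x))$.

**Definition 1** (see [2, 7]). Block $j$ determines $(f_{2j-1},f_{2j})$ as follows.

- $m$OneMinMax: $(c_j,\ \ell-c_j)$.
- $m$OneJumpZeroJump, with $k\ge2$: $(J(c_j),\ J(\ell-c_j))$. Here $J(c)=k+c$ if $c\le\ell-k$ or $c=\ell$, and $J(c)=\ell-c$ otherwise.
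- $m$LOTZ: the numbers of leading 1-bits and of trailing 0-bits of the block.

Each Pareto front has size $M=\Theta(n^d)$, and each of its vectors is attained by a solution
$$x(c)=1^{c_1}0^{\ell-c_1}\cdots1^{c_d}0^{\ell-c_d}.$$
For $m$OneJumpZeroJump, $x(c)$ is Pareto optimal exactly when no $c_j$ lies in the *valley* $[1..k-1]\cup[\ell-k+1..\ell-1]$. For the other two problems, every $x(c)$ is Pareto optimal.

**Definition 2.** Let $\kappa\ge2$, let $8\kappa$ divide $n$, and put $a=n/(2\kappa)$ and $w=\lceil\log_2(4\kappa)\rceil$. For $x\ne0^n$, let $I(x)=[\alpha..\beta]$ be the positions of its leftmost longest run of 1-bits. A *full window* is a set of $w$ consecutive positions that all carry 1-bits, and $W(x)$ is the number of full windows. Let
$$G=\{x\ne0^n: |I(x)|\le a,\ W(x)\le a\},\qquad H=\{x\ne0^n:|I(x)|=3n/4\}.$$
The problem LongRun$_\kappa$ has $f(x)=(\beta,\ n+1-\alpha)$ on $G\cup H$, and $f(x)=(0,0)$ elsewhere.

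Within $G\cup H$, a solution $x$ weakly dominates $y$ exactly when $I(x)\supseteq I(y)$. Thus $H$ is the set of Pareto optimal solutions, and the front has $n/4+1$ vectors.

### 2.5 Some Lemmas Used in the Proofs

An offspring is created from two prescribed parents, with a prescribed cut point and no bit flipped, with probability at least
$$p_0=\frac{p_c}{4\mu^2(n+1)}.$$
The first lemma is the lucky way argument of [1, 14] in the form we need.

**Lemma 1.** *Consider the stochastic update, and let $Z_0,\dots,Z_q$ be sets of solutions such that $P$ meets $Z_0$. Suppose that, until a member of $Z_q$ is generated, each offspring of a population meeting $Z_{i-1}$ lies in $Z_i$ with probability at least $p_i$. Then a member of $Z_q$ is generated within $q$ generations with probability at least $\prod_{i=1}^q(\min\{1,\lambda p_i\}/8)$.*

**Proof.** Suppose the population meets $Z_{i-1}$. Some offspring lies in $Z_i$ with probability at least $1-(1-p_i)^\lambda\ge\min\{1,\lambda p_i\}/2$. It then survives with probability at least $1/4$. Multiplying these conditional probabilities gives the claim. ∎

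For SMS-EMOA and each $i$, fix a member of $P$ that is largest in order $i$. We call it the $i$-th *anchor*. The members of $P$ that are not anchors are *free*.

**Lemma 2.** *Consider SMS-EMOA with $\mu\ge m$ under the deterministic update, or with $\mu\ge2m+1$ under the stochastic update. Let $P'$ be the next population.*

*(a) For each $i$, the largest objective vector of $Q$ in order $i$ occurs in $P'$.*

*(b) Under the deterministic update, suppose that the offspring $y$ does not change the objective vector of any anchor. Then $HV(P')\ge HV(P)$, and $HV(P')\ge HV(Q\setminus\{x\})$ for every free $x$.*

**Proof.** (a) Only one solution is removed, so we may assume that a single solution $z$ has this vector and that $z$ competes. Then $z\in R_1$, so $z$ survives if $v\ge2$. If $v=1$, then $z$ has infinite contribution. At most $m$ of the at least $m+1$ competitors have infinite contribution, so $z$ survives.

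(b) If $v\ge2$, a dominated solution is removed and $HV(P')=HV(Q)$. If $v=1$, then $y$ and all free solutions have finite contributions, and the removed solution contributes no more than any of them. ∎

Now consider the problems of Definition 1. In order $i$, call the objective of a block that is compared first its *leading objective*. Let $g_1,\dots,g_d$ be the values of the leading objectives, in order of comparison. The $i$-th anchor is *settled* if all these values are at least $\ell$. The population is *settled* if all anchors are.

All counts of a settled anchor lie in $\{0,\ell\}$, or in $\{0,k,\ell-k,\ell\}$ for $m$OneJumpZeroJump. Over the whole search space, the largest solution in an odd order is $1^n$. The largest in order $2j$ is the solution $o_j$ that has 0-bits exactly in block $j$.

**Lemma 3.** *Assume the conditions of Lemma 2.*

*(a) The expected total number of generations with an unsettled population is $O(\mu n\log n)$ on $m$OneMinMax and $m$OneJumpZeroJump, and $O(\mu n^2)$ on $m$LOTZ.*

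*(b) The other generations form at most $m2^d$ time intervals, in each of which the objective vectors of the anchors are constant.*

*(c) The population permanently contains $1^n,o_1,\dots,o_d$ after an expected $O(\mu n\log n)$ generations on $m$OneMinMax, $O(\mu n^k)$ on $m$OneJumpZeroJump, and $O(\mu n^2)$ on $m$LOTZ.*

**Proof.** (a) Define the level of an unsettled anchor as $(g_1,\dots,g_h)$, where $h$ is the first index with $g_h<\ell$. A leading value of at least $\ell$ determines the other objective of its block. Hence a level fixes an initial segment of the compared objectives. By Lemma 2(a), a level that has been left is never entered again.

A level is left when the anchor is mutated in a single bit that increases $g_h$. There are at least $\ell-g_h$ such bits for the first two problems, and at least one for $m$LOTZ. Each of these mutations has probability at least $(1-p_c)/(e\mu n)$. There are fewer than $2^d$ prefixes $(g_1,\dots,g_{h-1})$. Summing the waiting times over $g_h$, the prefixes and the $m$ orders proves (a).

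(b) Each anchor only increases in its order and has at most $2^d$ settled objective vectors.

(c) On $m$OneMinMax and $m$LOTZ, a settled anchor is already largest in its order. On $m$OneJumpZeroJump, a settled anchor that is not largest can be improved by flipping $k$ specific bits. This has probability at least $(1-p_c)/(e\mu n^k)$, and is needed at most $m2^d$ times. ∎

We use two classical inequalities.

**Lemma 4.** *(a) [18] Let $S\subseteq X^d$ be finite, and let $S_j$ be its projection that omits coordinate $j$. Then $|S|^{d-1}\le\prod_{j=1}^d|S_j|$.*

*(b) [20] Let $W$ be a function of $n$ independent bits that changes by at most $w$ when one bit changes. Then $\Pr(W\ge\mathbb E(W)+s)\le\exp(-2s^2/(nw^2))$ for $s>0$.*

We also use additive drift in the following form. Suppose that a monotone potential stays in an interval of length $B$, and moves by at least $b$ in conditional expectation in every generation of a certain kind. Summing these expectations shows that the expected number of such generations is at most $B/b$.

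## 3 Running Time Analysis of SMS-EMOA

### 3.1 Analysis of SMS-EMOA Solving the Many-objective Benchmarks

Theorems 1 and 2 give lower bounds for the deterministic update, and Theorem 3 gives upper bounds for the stochastic update. An archive is used throughout this subsection.

The idea behind Theorem 1 is that hypervolume selection drives free solutions away from the boundary of $[0..\ell]^d$, while the anchors sit at or next to its corners. The region in between contains $\Theta(n^d)$ Pareto optimal vectors. We show that the population can reach it during only $O(n^{2-1/d})$ generations in expectation.

**Theorem 1.** *Let $m\ge4$ be even and let $\mu\ge m$ be constant. Consider SMS-EMOA with an archive and the deterministic update on $m$OneMinMax or $m$OneJumpZeroJump. There is a constant $\delta>0$ such that, with probability $1-O(n^{-1/2})$, the archive still misses at least $\delta M$ vectors of the Pareto front after $n^{\delta n}$ generations. In particular, the expected running time is $n^{\Omega(n)}$.*

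We need some notation and two lemmas. Treat $m$OneMinMax as the case $k=0$, with an empty valley. We always have
$$f_{2j-1}(x)\le k+c_j(x),\qquad f_{2j}(x)\le k+\ell-c_j(x),\tag{1}$$
with equality when $c_j(x)$ is outside the valley.

To *repair* a block means to move a count in the valley to the nearer of $k$ and $\ell-k$. Other counts are left unchanged. Repairing decreases no objective. With $\hat c_j$ denoting the repaired count of $x$, put
$$v_j(x)=(k+\hat c_j+1)(k+\ell-\hat c_j+1),\qquad v(x)=\prod_{j=1}^dv_j(x).$$
Then $|D(x)|\le v(x)$ and $(\ell+1)^d\le v(x)\le(\ell+k+1)^{2d}$. Moreover, $v_j(x)$ is a non-decreasing function of the *margin* $\min\{c_j(x),\ell-c_j(x)\}$ of block $j$. Finally, put
$$K=8(k+1),\qquad \varepsilon=\frac1{6K^{\mu+1}}.$$

**Lemma 5.** *Let $P$ be settled and let $x^0\in P$ be free.*

*(a) With probability $\Omega(1)$, the offspring $y$ satisfies*
$$HV(P\cup\{y\})-HV(P)=\Omega\big(n\,v(x^0)^{1-1/d}\big).$$

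*(b) If some margin of $x^0$ is at most $3\varepsilon\ell$, then with probability $\Omega(1)$ the offspring $y$ has a free parent $x$ such that*
$$HV\big((P\setminus\{x\})\cup\{y\}\big)-HV(P)=\Omega\big(n\,v(x^0)^{1-1/d}\big).$$

**Proof.** Let $j$ be a block of smallest margin in $x^0$, and write $A(x)=v(x)/v_j(x)$. Then $A(x^0)\ge v(x^0)^{1-1/d}$. By the symmetry between 0-bits and 1-bits in block $j$, we may assume $c_j(x^0)\le\ell/2$.

Suppose that integers $u,u'$ satisfy $\max\{k+1,c_j(x^0)\}\le u<u'\le4\ell/5$, and that no $z\in P$ has $u<c_j(z)<u'$. We choose them at the end of the proof.

Let $S$ consist of the free solutions with $c_j\le u$, so that $x^0\in S$. For $z\in S$, let $\rho(z)$ be the number of members of $S$ whose count in block $j$ is smaller than that of $z$. Choose $x\in S$ maximizing $(2\mu)^{\rho(x)}A(x)$. Then
$$A(x)\ge(2\mu)^{-\mu}A(x^0),\qquad A(z)\le\frac{A(x)}{2\mu}\quad\text{for all }z\in S\text{ with }c_j(z)>c_j(x).\tag{2}$$

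Let $y$ arise from $x$ by raising the count of block $j$ to $c'=\max\{c_j(x),k\}+1\le u+1$ and repairing all other blocks. This requires $s\le dk+1$ flips. There are $\Omega(n^s)$ suitable sets of positions, and each is flipped with probability at least $n^{-s}/e$. Since $\mu$ is constant, such a $y$ is generated with probability $\Omega(1)$.

Let $C$ be the set of points of $D(y)$ whose coordinate $2j-1$ equals $k+c'$ and whose coordinate $2j$ exceeds $k+\ell-u'$. Then $|C|=(u'-c')A(x)$.

Suppose that $D(z)$ meets $C$ for some $z\in P$. By (1), $c'\le c_j(z)<u'$. Hence $k<c_j(z)\le u$, so $z$ is free, belongs to $S$, and has a larger count than $x$. By (2),
$$|D(z)\cap C|\le(u'-c')A(z)\le\frac{|C|}{2\mu}.$$
So $P$ covers at most half of $C$, and adding $y$ gains at least
$$(u'-u-1)A(x)/2.\tag{3}$$

The solution $y$ is at least as good as $x$ in every objective except $f_{2j}$, in which it is worse by at most $k+1$. Removing $x$ afterwards therefore loses at most
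$$|D(x)\setminus D(y)|\le(k+1)(k+u+1)A(x).\tag{4}$$

For (a), take $\mu+1$ disjoint open intervals of length $\Omega(n)$ in $[\ell/2,4\ell/5]$ with integer endpoints. One of them contains no count $c_j(z)$ with $z\in P$. Take it as $(u,u')$ and apply (2) and (3).

For (b), put $u_i=K^i\lceil3\varepsilon\ell\rceil$, so that $u_{\mu+1}\le\ell/2+O(1)$. One of the intervals $(u_i,u_{i+1})$, $i\in[0..\mu]$, contains no such count. Take it as $(u,u')$. Since $u'=8(k+1)u$, the difference of (3) and (4) is at least $uA(x)$ for large $n$. Now $u=\Omega(n)$ and (2) give the claim. ∎

Call a generation *calm* if its population is settled and all margins of all free solutions exceed $3\varepsilon\ell$.

**Lemma 6.** *The expected total number of generations that are not calm is $O(n^{2-1/d})$.*

**Proof.** By Lemma 3(a), unsettled populations account for $O(n\log n)$ generations in expectation. By Lemma 3(b), it remains to treat one time interval in which the anchors are settled and their objective vectors are constant. By Lemma 2(b), the hypervolume does not decrease within this interval.

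Consider a generation of the interval that is not calm. Let $x^0$ be a free solution with a margin of at most $3\varepsilon\ell$, and let $V$ be the largest value of $v$ among the free solutions. Settled anchors have $v=O(n^d)$, while $V\ge(\ell+1)^d\ge n$. Thus $HV(P)=O(V)$.

Apply Lemma 5(a) to a free solution with $v=V$. With probability $\Omega(1)$, adding the offspring gains at least $\gamma_1nV^{1-1/d}$, for a constant $\gamma_1>0$. Since $V^{1/d}=O(n^2)$, this quantity is at least $2\gamma_2V/n$ for a constant $\gamma_2>0$. We distinguish two cases.

1. If $v(x^0)\le\gamma_2V/n$, then removing $x^0$ loses at most half of this gain. The net gain is $\Omega(nV^{1-1/d})$.
2. If $v(x^0)>\gamma_2V/n$, then Lemma 5(b) gives, with probability $\Omega(1)$, a replacement with net gain $\Omega(n(V/n)^{1-1/d})=\Omega(n^{1/d}V^{1-1/d})$.

By Lemma 2(b), with probability $\Omega(1)$ either the interval ends or the hypervolume grows by at least $g=\gamma_3n^{1/d}V^{1-1/d}$, for a constant $\gamma_3\in(0,1]$. Since $g\le V$, in the latter case $HV^{1/d}$ grows by at least
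$$\frac{g}{d\,(HV(P)+g)^{1-1/d}}=\Omega(n^{1/d}).$$
As $HV^{1/d}\le(\ell+k+1)^2$, this can happen only $O(n^{2-1/d})$ times in the interval. The lemma follows. ∎

**Proof of Theorem 1.** Let $Y$ be the set of count vectors with all entries in $[\varepsilon\ell,2\varepsilon\ell]$. They correspond to $|Y|=\Theta(n^d)$ distinct vectors of the Pareto front.

In a calm generation, every count of every member of $P$ is at distance at least $\varepsilon\ell-k$ from $[\varepsilon\ell,2\varepsilon\ell]$. Since $d\ge2$, one-point crossover copies at least one whole block from a parent. An offspring with count vector in $Y$ thus requires mutation to flip at least $s=\lceil\varepsilon\ell-k\rceil$ bits. This has probability at most $\binom ns n^{-s}\le1/s!=n^{-\Omega(n)}$. For a sufficiently small $\delta$, the probability that this happens in some calm generation among the first $n^{\delta n}$ is $n^{-\Omega(n)}$.

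Every other generation produces at most one element of $Y$, and the initialization produces at most $\mu$. By Lemma 6 and Markov's inequality, together they produce at least $|Y|/2$ elements with probability $O(n^{2-1/d-d})=O(n^{-1/2})$. We finish by choosing $\delta$ small enough that also $\delta M\le|Y|/2$. ∎

The boundary rule is not the cause of this failure. Without it, all solutions are free, the hypervolume never decreases, and the same proof applies.

Next we show that even a population of size $n^{\Omega(m)}$ does not help. The constants in Lemma 5 depend exponentially on $\mu$, so we replace that lemma by two isoperimetric arguments. The first shows that the hypervolume soon becomes a constant fraction of its maximum. The second shows that free solutions of very small volume are rarely present afterwards.

**Theorem 2.** *Let $m\ge12$ be even and $m<\mu\le n^{m/10-1}$. With probability $1-o(1)$, SMS-EMOA with an archive and the deterministic update does not find the Pareto front of $m$OneMinMax within $2^{n^{1/5}}$ generations.*

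A point $p\in\mathbb Z_{\ge0}^m$ lies in $D(x)$ exactly when $p_{2j-1}\le c_j(x)\le\ell-p_{2j}$ for all $j$. Identify $p$ with the *box* $\prod_j[p_{2j-1}..\ell-p_{2j}]$. Then $HV(P)$ is the number of boxes in $[0..\ell]^d$ that are *hit*, meaning that they contain the count vector of a member of $P$. There are $N=\binom{\ell+2}2^d$ boxes in total, and $x$ hits $v(x)$ of them.

A *move* selects a given $x\in P$ and, without crossover, produces an offspring $y$ whose count vector is a given grid neighbor of $c(x)$. There are at most $2d\mu$ moves. They are disjoint events, each of probability $\Omega(1/(\mu n))$. On $m$OneMinMax, a settled population stays settled, its anchors are corners of the grid, and Lemma 2(b) always applies to it. Put $\Phi_0=(\ell(\ell-1)/12)^d=\Omega(N)$.

**Lemma 7.** *If $P$ is settled and $HV(P)\le\Phi_0$, then $HV^{1/d}$ grows by $\Omega(1/\mu)$ in expectation in the next generation.*

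**Proof.** Let $\Phi\le\Phi_0$ be the number of boxes hit by free solutions. For a fixed $j$, let $F(a,b)$ count those of them whose $j$-th side is $[a..b]$, with $F(a,b)=0$ for $a>b$. Then $\sum_{a,b}F(a,b)=\Phi$.

Enlarging a hit box keeps it hit. So $F(0,\ell)$ is the size of the projection of these $\Phi$ boxes that omits side $j$. By Lemma 4(a), we can choose $j$ with $F(0,\ell)\ge\Phi^{1-1/d}$.

For a free $x$ with $c_j(x)=s<\ell$, consider replacing $x$ by a solution whose $j$-th count is $s+1$ and whose other counts are the same. We sum the gains and the losses of these individual replacements over all such $x$.

- Consider a box with $j$-th side $[s+1..b]$, where $b\le\ell-1$. It contains no anchor. If no free solution hits it, but one hits its extension to $[s..b]$, then some replacement gains it. So the gains total at least $\sum_{b=s+1}^{\ell-1}(F(s,b)-F(s+1,b))$.
- A box lost by replacing $x$ is hit only by $x$, and its $j$-th side ends at $s$. So the losses total at most $\sum_{a=0}^s(F(a,s)-F(a,s-1))$.

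Let $\Gamma^+$ be the sum of the positive parts of the net gains over all $s$ and $x$. For $u\in[0..\ell-1]$, summing over $s\in[0..u]$ and telescoping gives
$$
\begin{aligned}
\Gamma^+&\ge\sum_{b=1}^{\ell-1}\big(F(0,b)-F(\min\{b,u+1\},b)\big)-\sum_aF(a,u)\\
&\ge\sum_{b=1}^{\ell-1}F(0,b)-\sum_bF(u+1,b)-2\sum_aF(a,u).
\end{aligned}
$$
The second step uses $F(b,b)\le F(b,u)$ for $b\le u$. Averaging over $u$ yields
$$\Gamma^+\ge\sum_{b=1}^{\ell-1}F(0,b)-\frac{3\Phi}{\ell}.$$
Symmetrically, the downward replacements satisfy $\Gamma^-\ge\sum_{b=1}^{\ell-1}F(b,\ell)-3\Phi/\ell$. Since $F(0,b)+F(b,\ell)\ge F(0,\ell)$ and $\Phi\le\Phi_0$,
$$\Gamma^++\Gamma^-\ge(\ell-1)\Phi^{1-1/d}-\frac{6\Phi}\ell\ge\frac{\ell-1}2\,\Phi^{1-1/d}.\tag{5}$$

There is a free solution because $\mu>m$, so $\Phi\ge(\ell+1)^d$. Each anchor hits $(\ell+1)^d$ boxes, so $HV(P)\le(m+1)\Phi$. A net gain $g>0$ from replacing $x$ by $y$ satisfies $g\le v(y)\le2v(x)\le2\Phi$. By Lemma 2(b), the corresponding move increases $HV^{1/d}$ by at least $g/\big(d((m+3)\Phi)^{1-1/d}\big)$. Summing over the moves and using (5) gives an expected increase of $\Omega(\ell/(\mu n))=\Omega(1/\mu)$. ∎

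**Lemma 8.** *Let $U=N-HV(P)$. Then $U=\Omega(N/\mu)$. If $HV(P)>\Phi_0$, then the sum of $HV(P\cup\{y\})-HV(P)$ over all moves is at least $\gamma U/n$, for a constant $\gamma>0$.*

**Proof.** Let $s=\lfloor\ell/(2(2\mu)^{1/d})\rfloor\ge1$. At least $(s\ell/2)^d$ boxes have at most $s$ points on each side. Each solution hits at most $s^{2d}$ of them, and $\mu s^{2d}\le(s\ell/2)^d/2$. Hence $U\ge(s\ell/2)^d/2=\Omega(N/\mu)$.

For the second claim we use canonical paths [19]. Transform each unhit box $B$ into each hit box $B'$, one side after another. To change a side $[a..b]$ into $[a'..b']$, move one endpoint at a time in unit steps:

1. move the left endpoint to $\min\{a,a'\}$;
2. move the right endpoint to $\max\{b,b'\}$;
3. move the left endpoint to $a'$;
4. move the right endpoint to $b'$.

Each path has an unhit box followed by a hit one. Call such an unhit box *exposed*. It contains a grid neighbor of a count vector of $P$, so some move gains it.

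Suppose a box is visited while side $j$ is being changed. It determines the first $j-1$ sides of $B'$, the last $d-j$ sides of $B$, and one of $a,b,a',b'$. So it lies on at most
$$d\cdot4(\ell+1)^3\binom{\ell+2}2^{d-1}\le8d(\ell+1)N$$
paths. There are $U\cdot HV(P)$ paths, and therefore at least $U\cdot HV(P)/(8d(\ell+1)N)=\Omega(U/n)$ exposed boxes. ∎

**Proof of Theorem 2.** Call a free solution $x$ *thin* if $v(x)\le\gamma U/(4d\mu n)$. Call a generation *regular* if $P$ is settled, $HV(P)>\Phi_0$, and no solution is thin.

We first count the other generations. By Lemmas 3 and 7 and additive drift, the first two conditions hold permanently after an expected $O(\mu n^2)$ generations. Suppose they hold and some solution is thin. Each offspring may replace the thin solution. By Lemmas 2(b) and 8, the decreases of $U$ under all moves sum to at least
$$\frac{\gamma U}{n}-2d\mu\cdot\frac{\gamma U}{4d\mu n}=\frac{\gamma U}{2n}.$$
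So $\ln U$ decreases by $\Omega(1/(\mu n^2))$ in expectation. It never increases and stays in $[0,\ln N]$. Since $\mu\le n^{d/5-1}$, the expected total number of generations that are not regular is
$$O(\mu n^2\log n)=O(n^{d/5+1}\log n).\tag{6}$$

Let $h=\lfloor d/2\rfloor$, define $\tau$ by $h(1-\tau)=2d/5-3/4$, and put $t=\lceil n^\tau\rceil$. From $d\ge6$ and $h\ge(d-1)/2$ we get $1/5<\tau<1$. Let $Y$ consist of the count vectors whose first $h$ and last $h$ entries all lie in $[t..2t]$. Then
$$|Y|\ge t^{2h}\ell^{d-2h}=\Omega(n^{d/5+3/2}).$$
By (6) and Markov's inequality, with probability $1-o(1)$ the initialization and the generations that are not regular do not produce all of $Y$.

Now consider a regular generation. A free solution whose first $h$ counts, or whose last $h$ counts, are all at most $3t$ would satisfy
$$v(x)=O\big(N(t/n)^h\big)=O(Nn^{-2d/5+3/4})=o\big(N/(\mu^2n)\big).$$
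Since $U=\Omega(N/\mu)$, it would be thin. So no such solution exists. Also, all counts of the anchors are $0$ or $\ell$.

One-point crossover copies either the first $h$ or the last $h$ blocks from a single parent. Reaching $Y$ therefore requires at least $t$ flips, which has probability at most $1/t!$. As $2^{n^{1/5}}/t!=o(1)$, a union bound completes the proof. ∎

We turn to the stochastic update. Once the anchors are in place, any vector of the front can be assembled by $d$ consecutive crossovers, one for each block.

**Theorem 3.** *Let $m\ge4$ be even and let $\mu\ge2m+1$ be constant. The expected running time of SMS-EMOA with an archive and the stochastic update is $O(M\log M)$ on $m$OneMinMax and $m$LOTZ, and $O(n^k+M\log M)$ on $m$OneJumpZeroJump.*

**Proof.** The first phase lasts until the population permanently contains $1^n,o_1,\dots,o_d$. By Lemma 3(c) and $d\ge2$, its expected length is within the claimed bounds.

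For the second phase, fix a Pareto optimal $x(c)$. Let $z_j$ agree with $x(c)$ on the first $j$ blocks and have only 1-bits elsewhere. Thus $z_0=1^n$ and $z_d=x(c)$. Crossing $z_{j-1}$ with $o_j$ at the cut point $(j-1)\ell+c_j$ gives $z_j$.

Apply Lemma 1 with $Z_j=\{z_j\}$ and $p_j=p_0$. Whatever has happened before, $x(c)$ is generated within the next $d$ generations with probability at least $p=(p_0/8)^d=\Omega(1/M)$. After $s$ stages of $d$ generations, the archive is incomplete with probability at most $Me^{-ps}$. The expected number of stages is therefore $O((\log M)/p)=O(M\log M)$. ∎

Theorems 1 and 3 concern the same algorithm with the same parameters, and differ only in the update. For example, on four-objective OneJumpZeroJump with $k=2$ and $\mu=9$, the expected running time drops from $n^{\Omega(n)}$ to $O(n^2\log n)$. Every algorithm needs at least $M$ evaluations to generate the front. Theorem 3 is thus optimal up to a logarithmic factor on $m$OneMinMax, on $m$LOTZ, and on $m$OneJumpZeroJump with $k\le m/2$.

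### 3.2 Analysis of SMS-EMOA Solving LongRun

On the benchmarks above, a sufficiently large polynomial population makes the deterministic update efficient [7]. On LongRun, no polynomial population does, and no archive is needed for the separation. We state the lower bound for a class of algorithms, so that it also covers NSGA-II.

Call an MOEA *greedy of arity $\kappa$* if it has the following properties.

- It starts with polynomially many uniformly random solutions.
- Each offspring is built from at most $\kappa$ arbitrarily chosen members of the population, in one of two ways. In *segment crossover*, the positions are split at no more than $n/(8w)$ arbitrary cut points, and each segment is copied from one parent. In *uniform crossover*, each bit comes from an independently and uniformly chosen parent. Bit-wise mutation with any rate of at most $1/2$ follows.
- The next population is selected from the current population and the offspring. It never contains an offspring that is dominated by every member of the current population.

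The deterministic SMS-EMOA and NSGA-II are greedy of arity $2$. The idea of the lower bound is that $\kappa$ members of $G$ together have too few full windows to form a member of $H$.

**Theorem 4.** *With probability $1-e^{-\Omega(n)}$, a greedy MOEA of arity $\kappa$ needs $2^{\Omega(n)}$ evaluations to generate any Pareto optimal solution of LongRun$_\kappa$. With segment crossover and mutation rate $1/n$, it needs $n^{\Omega(n)}$ evaluations with this probability.*

**Proof.** A uniformly random solution has $\mathbb E(W)\le n2^{-w}\le a/2$. By Lemma 4(b), $\Pr(W>a)=e^{-\Omega(n)}$. A run longer than $a$ occurs with probability at most $n2^{-a}$, and $0^n$ occurs with probability $2^{-n}$. So the whole initial population lies in $G$ with probability $1-e^{-\Omega(n)}$.

Every member of $G$ dominates every solution outside $G\cup H$. Hence the population stays in $G$ until a member of $H$ is generated.

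Fix an interval $J$ of $3n/4$ positions. It contains $3n/4-w+1$ windows. We bound the probability that an offspring has only 1-bits on $J$.

After segment crossover, a full window is either full in one parent or crosses a cut point. So there are at most $\kappa a+w\cdot n/(8w)=5n/8$ full windows. Each 0-bit lies in at most $w$ windows, so $J$ contains at least $n/(8w)-1$ zeros. Mutation flips all of them with probability $2^{-\Omega(n)}$, or $n^{-\Omega(n)}$ at rate $1/n$.

For uniform crossover, the first parent has at most $a\le n/4$ full windows, and hence at least $n/(2w)-1$ zeros in $J$. Each is inherited independently with probability at least $1/\kappa$, and then remains unflipped with probability at least $1/2$. So no zero remains with probability at most $(1-1/(2\kappa))^{n/(2w)-1}=2^{-\Omega(n)}$.

A union bound over the choices of $J$ and over the offspring completes the proof. ∎

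Under the stochastic update, mutation first spreads runs of length $a$ over all positions. A chain of crossovers then joins them, although the intermediate solutions have the worst possible objective vector.

**Theorem 5.** *Let $2n+1\le\mu=O(n)$. The expected running time of SMS-EMOA with the stochastic update and no archive on LongRun$_\kappa$ is $O(n^{3\kappa-1})$.*

The following lemma covers both algorithms.

**Lemma 9.** *Consider either algorithm with the stochastic update and $\mu=\Theta(n)$ on LongRun$_\kappa$. Suppose that every member of $Q$ is always weakly dominated by a member of the next population. Then the expected running time is $O(n^{3\kappa-1})$ for SMS-EMOA and $O(n^5)$ for NSGA-II.*

**Proof.** By the proof of Theorem 4, the initial population misses $G$ with probability $e^{-\Omega(\mu n)}$. Every offspring lies in $G$ with probability at least $n^{-n}$. Waiting for a member of $G\cup H$ therefore adds $o(1)$ to the expectation. Afterwards the population always contains one.

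We use two mutations of at most three bits, and their mirror images. Let $I(x)=[\alpha..\beta]$ with $\beta<n$. Positions beyond $n$ are ignored.

- *Extension.* Let $x\in G$ with $|I(x)|<a$. Set $x_{\beta+1}=1$ and $x_{\beta+2}=0$. The run grows by one, no other run grows, and $W$ increases by at most one. If now $W=a+1$, some other run contains a full window, and we clear the last bit of that run. The result lies in $G$.
- *Shift.* Let $x\in H$, or let $x\in G$ with $|I(x)|=a$. All other runs are shorter than $I(x)$. This is clear for $H$, and for $G$ they contain at most $w-1$ full windows, so their lengths are at most $2w-2$. Set $x_\alpha=0$, $x_{\beta+1}=1$ and $x_{\beta+2}=0$. This shifts $I(x)$ by one position, lengthens no other run, and does not increase $W$.

A prescribed mutation of this kind has probability $\Omega(1/(\mu n^3))=\Omega(n^{-4})$ per offspring. We divide the run into three phases.

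*The first phase* ends when $P$ meets $H$, or when every interval of length $a$ equals $I(x)$ for some $x\in P\cap G$. As long as $P$ misses $H$, the hypothesis ensures that the largest run length in $P\cap G$ does not decrease, and that an interval of length $a$ is never lost. At most $a$ extensions and $n$ shifts suffice. They take $O(n^5)$ evaluations in expectation.

*The second phase* ends when $P$ meets $H$. Put $q=3\kappa-2$ and $e_i=(i+2)a/2$, so that $e_0=a$ and $e_q=3n/4$. For $i<q$, let $Z_i$ be the set of solutions that begin with at least $e_i$ ones. Let $Z_q=H$. The population meets $Z_0$.

Take a first parent in $Z_{i-1}$ and a second parent whose run of length $a$ ends at some $\beta\in[e_i..e_i+a/4]$. Take a cut point $t\in[e_{i-1}-a/4..e_{i-1}]$. The run of the second parent starts at $\beta-a+1\le t+1$, so the crossover result begins with $1^\beta0$.

For $i<q$, all these choices lead to $Z_i$, so we can take $p_i=(a/4)^2p_0=\Omega(1/n)$. For $i=q$ we require $\beta=e_q$, and take $p_q=(a/4)p_0=\Omega(1/n^2)$. By Lemma 1, a stage of $q$ generations succeeds with probability $\Omega(n^{-(q+1)})$ for SMS-EMOA and $\Omega(1/n)$ for NSGA-II. The phase thus takes an expected $O(n^{3\kappa-1})$ and $O(n^2)$ evaluations, respectively.

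*The third phase* completes the front. Pareto optimal vectors are never lost, so $n/4$ shifts suffice. They take $O(n^5)$ evaluations in expectation.

Since $3\kappa-1\ge5$, the lemma follows. ∎

**Proof of Theorem 5.** We verify the hypothesis of Lemma 9. If $Q'$ has at least two fronts, the removed solution is dominated by a survivor.

Otherwise, $Q'$ is a single front of at least $n+1$ solutions. A front has at most $n$ distinct objective vectors, because it either consists only of $(0,0)$, or its distinct vectors have distinct first values in $[1..n]$. So two solutions share a vector, and both have contribution $0$. A solution whose vector is unique in the front has positive contribution. Hence the removed solution shares its vector with a survivor. ∎

By Theorems 4 and 5, for $\kappa=2$ the stochastic update reduces the expected running time from $n^{\Omega(n)}$ to $O(n^5)$.

## 4 Running Time Analysis of NSGA-II

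### 4.1 Analysis of NSGA-II Solving the Many-objective Benchmarks

NSGA-II preserves a maximizer of each objective, but we have no control over the other blocks of that solution. We handle this by applying the intermediate value argument of [6] to one block at a time.

**Theorem 6.** *Let $m\ge4$ be even and let $\mu\ge4m$ be constant. The expected running time of NSGA-II with an archive and the stochastic update is $O(M\log M)$ on $m$OneMinMax and $O(n^k+M\log M)$ on $m$OneJumpZeroJump.*

**Proof.** We first show that some maximizer of $f_i$ in $Q$ survives. This is clear if one lies outside $Q'$. Otherwise, the first front of $Q'$ contains a maximizer with infinite crowding distance. At most $2m\le\lfloor\mu/2\rfloor$ members of that front have infinite distance, so all of them survive.

The waiting times in the proof of Lemma 3 now apply to each objective separately. All objectives reach their maxima in an expected $O(n\log n)$ generations on $m$OneMinMax and $O(n^k)$ generations on $m$OneJumpZeroJump. From then on, for every $j$ the population contains a solution with $c_j=0$ and one with $c_j=\ell$.

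Fix a Pareto optimal count vector $c$. Let $Z_j$ consist of the solutions whose first $j$ counts agree with $c$, and let $z\in Z_{j-1}$.

- If $c_j(z)\ge c_j$, cross $z$ with a solution whose block $j$ is $0^\ell$. As the cut point runs through $[(j-1)\ell..j\ell]$, the $j$-th count of the result runs from $0$ to $c_j(z)$ in steps of at most one.
- If $c_j(z)<c_j$, cross $z$ with a solution whose block $j$ is $1^\ell$. The count then runs from $\ell$ to $c_j(z)$ in steps of at most one.

In both cases some cut point gives a member of $Z_j$. By Lemma 1, the vector $c$ is generated within any $d$ consecutive generations with probability $\Omega(n^{-d})=\Omega(1/M)$. As in Theorem 3, the archive is complete after a further $O(M\log M)$ generations in expectation. Each generation costs $\mu=O(1)$ evaluations. ∎

### 4.2 Analysis of NSGA-II Solving LongRun

By Theorem 4, the deterministic NSGA-II needs $n^{\Omega(n)}$ evaluations on LongRun$_\kappa$ for every polynomial population size. Under the stochastic update, the running time is a polynomial whose degree does not depend on $\kappa$.

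**Theorem 7.** *Let $8n\le\mu=O(n)$. The expected running time of NSGA-II with the stochastic update and no archive on LongRun$_\kappa$ is $O(n^5)$.*

**Proof.** We verify the hypothesis of Lemma 9 by the usual counting argument, as in [1, 10]. The first front of $Q'$ has at most $n$ distinct objective vectors. Two of its members agree in one objective exactly when they agree in both. Solutions with the same vector therefore form a consecutive group in each of the two sorted lists.

Only the first and last members of a group can receive a positive term, and the first member always does. Each vector thus has between one and four solutions with positive crowding distance. Since $\lfloor\mu/2\rfloor\ge4n$, all of these survive. Every member of $Q'$ is weakly dominated by one of them, and all of $Q\setminus Q'$ survives. Lemma 9 gives the claim. ∎

Theorems 4 and 7 show that, for every fixed $\kappa$, two-parent crossover under the stochastic update solves a problem in polynomial time on which all greedy MOEAs of arity $\kappa$ need exponential time.

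## 5 Conclusion

We have proved that the stochastic population update of [1] can decide whether an MOEA runs in polynomial time. It allows several crossovers to be composed before their result is judged. For SMS-EMOA with a small population and an archive, this replaces an exponential running time on standard many-objective benchmarks by a polynomial and often nearly optimal one. On LongRun, the separation holds for both SMS-EMOA and NSGA-II, against greedy updates with any polynomial population size.

The results have some limits. The upper bounds use that related bits are adjacent, as they are in the standard definitions of the benchmarks. Theorems 1 and 2 concern SMS-EMOA with the reference point $(-1,\dots,-1)$. We have not treated other reference points, or the deterministic NSGA-II with an archive on these benchmarks. It also remains to determine the smallest population size at which the deterministic SMS-EMOA becomes efficient, and to find a similar separation on a classical combinatorial problem.

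## References

[1] C. Bian, Y. Zhou, M. Li, C. Qian. Stochastic population update can provably be helpful in multi-objective evolutionary algorithms. IJCAI 2023; extended version arXiv:2306.02611.

[2] W. Zheng, B. Doerr. Runtime analysis of the SMS-EMOA for many-objective optimization. AAAI 2024; arXiv:2312.10290.

[3] S. Ren, Z. Liang, M. Li, C. Qian. A theoretical perspective on why stochastic population update needs an archive in evolutionary multi-objective optimization. IJCAI 2025; arXiv:2501.16735.

[4] M. Li, W. Zheng, B. Doerr. Scalable speed-ups for the SMS-EMOA from a simple aging strategy. IJCAI 2025; arXiv:2505.01647.

[5] A. Opris. Runtime analyses of NSGA-III on many-objective problems: Provable exponential speedup via stochastic population update. arXiv:2505.01256.

[6] C. Bian, S. Ren, M. Li, C. Qian. An archive can bring provable speed-ups in multi-objective evolutionary algorithms. IJCAI 2024; arXiv:2406.02118.

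[7] S. Wietheger, B. Doerr. Near-tight runtime guarantees for many-objective evolutionary algorithms. PPSN 2024; arXiv:2404.12746.

[8] A. Opris. On the impact of crossover in many-objective optimization: A runtime analysis of NSGA-III. arXiv:2605.11201.

[9] A. Opris. A first runtime analysis of the PAES-25: An enhanced variant of the Pareto archived evolution strategy. FOGA 2025.

[10] D.-C. Dang, A. Opris, D. Sudholt. Crossover can guarantee exponential speed-ups in evolutionary multi-objective optimisation. Artificial Intelligence, 2024; arXiv:2301.13687.

[11] A. Opris. Many objective problems where crossover is provably essential. arXiv:2412.18375.

[12] T. Jansen, I. Wegener. Real royal road functions—where crossover provably is essential. Discrete Applied Mathematics 149, 2005.

[13] D.-C. Dang, A. Eremeev, P. K. Lehre. Escaping local optima with non-elitist evolutionary algorithms. AAAI 2021.

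[14] B. Doerr. Exponential upper bounds for the runtime of randomized search heuristics. Theoretical Computer Science 851, 2021.

[15] N. Beume, B. Naujoks, M. Emmerich. SMS-EMOA: Multiobjective selection based on dominated hypervolume. European Journal of Operational Research 181, 2007.

[16] K. Deb, A. Pratap, S. Agarwal, T. Meyarivan. A fast and elitist multiobjective genetic algorithm: NSGA-II. IEEE Transactions on Evolutionary Computation 6, 2002.

[17] A. Q. Nguyen, A. M. Sutton, F. Neumann. Population size matters: Rigorous runtime results for maximizing the hypervolume indicator. Theoretical Computer Science 561, 2015.

[18] L. H. Loomis, H. Whitney. An inequality related to the isoperimetric inequality. Bulletin of the American Mathematical Society 55, 1949.

[19] M. Jerrum, A. Sinclair. Approximating the permanent. SIAM Journal on Computing 18, 1989.

[20] C. McDiarmid. On the method of bounded differences. Surveys in Combinatorics, 1989.
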